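# Simplifying the Series Criterion for Attention Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Positional Encodings (RPEs) with a decaying bias help transformers run beyond their training length. Qin, Zhong, and Deng explain this with a series criterion: if queries, keys and values are bounded and the exponential of the RPE is summable, then sliding window attention approximates full causal attention. Their proof splits the output into a near and a far average and then studies a limit of the softmax normalizer. We give a proof of a few lines that needs neither step. Widening the window by one token moves the output by at most a constant times one term of the series, and these moves add up. The resulting bound is explicit and uniform over all positions and all inputs within a fixed norm bound. One example shows that its rate is optimal and that summability is necessary for this uniform approximation.

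## Introduction

A transformer (Vaswani et al. 2017) is trained on sequences of limited length and is often applied to longer ones. ALiBi (Press, Smith, and Lewis 2022) and Kerple (Chi et al. 2022) make this work by penalizing attention scores according to distance. Qin, Zhong, and Deng (2024) attribute the success of such RPEs to their resemblance to sliding window attention. Their main theorem states that, for bounded queries, keys and values, a wide window approximates full attention whenever the series of exp(RPE) converges.

The established way to bound a truncation error goes through the discarded attention mass. Qin et al. write the error as this mass times the difference between a near and a far average. Tzachristas et al. (2025, Theorem 5.2) give the same identity for top-$k$ attention, and Duarte, Couceiro, and Treviso (2026, Proposition 1) control the error by the discarded mass for any retained set. The mass then needs its own estimate. Qin et al. use a limit of the normalizer. Lian (2026, Section 4.2) relates the mass to summability and bounds it explicitly for biases that decay at least linearly.

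In this paper we follow the output as the window grows by one token at a time. The output is a running mean, so each step is controlled by the ratio of two weights: that of the new token and that of the query's own token. Both ingredients are known. The update of a weighted mean is classical (West 1979), and attention is computed incrementally in this manner (Rabe and Staats 2021; Alexandridis, Titopoulos, and Dimitrakopoulos 2025). Comparison with the diagonal weight is used in pruning attention with decaying biases (Tang et al. 2024; Lin et al. 2025). Our contribution is the observation that these two facts alone prove the criterion.

Under the same assumptions, the bound also gives an error guarantee for the Theoretical Receptive Field (TRF) of Qin et al. Like their theorem, it concerns the output of one attention head. The Supplementary Material derives a consequence for perplexity, for a fixed model with summable RPEs evaluated at sufficiently large lengths.

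## Preliminary

We work in the causal setting of Qin et al. and keep their notation. Norms are Euclidean, and their results are cited by the numbers in the arXiv version.

### Softmax attention

An attention head has a query, a key and a value $\mathbf q_s,\mathbf k_s,\mathbf v_s\in\mathbb R^d$ at each position $s\ge1$. As in the original theorem, there is a constant $l>0$ with

$$
\|\mathbf q_s\|,\ \|\mathbf k_s\|,\ \|\mathbf v_s\|\le l\qquad\text{for all }s. \tag{1}
$$

### Relative positional encoding

An RPE adds a bias $r_t$ to the score of a token at distance $t\ge0$. With $b_t=\exp(r_t)$, position $i$ gives position $s\le i$ the unnormalized weight

$$
c_{is}=\exp\big(\mathbf q_i^\top\mathbf k_s/\sqrt d\big)\,b_{i-s}. \tag{2}
$$

We allow masked distances, where $b_t=0$. We have $b_0>0$, since otherwise attention at the first position is undefined. The sequence $b_t$ need not be monotone. We call the RPE *summable* if $\sum_{t\ge0}b_t<\infty$.

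### Sliding window attention

For $1\le j\le i$, the output at position $i$ with window size $j$ is the weighted mean

$$
\mathbf o_i^j=\frac1{C_{ij}}\sum_{s=i-j+1}^{i}c_{is}\mathbf v_s,
\qquad
C_{ij}=\sum_{s=i-j+1}^{i}c_{is}. \tag{3}
$$

Full attention is the case $j=i$, and the window error is $\delta(i,j)=\|\mathbf o_i^i-\mathbf o_i^j\|$.

## Attention Locality One Token at a Time

We first recall the property to be proved. We then prove the criterion, compare the proof with earlier ones, and apply it to receptive fields.

### The hypothesis

The hypothesis of Qin et al. (their Eq. 9) is that an RPE suitable for extrapolation makes $\delta(i,j)$ small for large $j$. They leave the quantifier on $i$ implicit. We take the strongest reading:

$$
\forall\epsilon>0\ \ \exists j_0:\quad \delta(i,j)<\epsilon\ \text{ for all } i\ge j>j_0 \text{ and all inputs satisfying Eq. 1.} \tag{4}
$$

### The conditions

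**Theorem 1.** *Assume Eq. 1, and let $\kappa=\exp(2l^2/\sqrt d)$. For all $1\le j\le i$,*

$$
\delta(i,j)\le\frac{2l\kappa}{b_0}\sum_{t=j}^{i-1}b_t. \tag{5}
$$

*In particular, Eq. 4 holds whenever $\sum_{t\ge0}b_t<\infty$.*

*Proof.* Widening the window from $t$ to $t+1\le i$ adds the single value $\mathbf v_{i-t}$ to the mean, so $C_{i,t+1}\mathbf o_i^{t+1}=(C_{i,t+1}-c_{i,i-t})\,\mathbf o_i^t+c_{i,i-t}\mathbf v_{i-t}$. Hence

$$
\|\mathbf o_i^{t+1}-\mathbf o_i^t\|
=\frac{c_{i,i-t}}{C_{i,t+1}}\,\|\mathbf v_{i-t}-\mathbf o_i^t\|
\le 2l\,\frac{c_{i,i-t}}{c_{ii}}
\le 2l\kappa\,\frac{b_t}{b_0}.
$$

The first inequality holds because $c_{ii}$ is a term of $C_{i,t+1}$ and a mean of values has norm at most $l$. The second follows from Eq. 2 and $\mathbf q_i^\top(\mathbf k_{i-t}-\mathbf k_i)\le2l^2$. Summing over $t=j,\dots,i-1$ gives Eq. 5, and Eq. 4 follows because the tails of a convergent series tend to zero. ∎

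This proves Theorem 0.4 of Qin et al. It also proves their Theorem 0.3, whose row sums $\sum_{s\le i}b_{i-s}$ are the partial sums of the same series.

**Comparison with the original proof.** The original argument has four stages:

1. It splits the output into near and far averages.
2. It bounds the distance between these averages.
3. It controls $1-C_{ij}/C_{ii}$ by an argument with two thresholds, assuming that $\lim_i C_{ii}$ exists.
4. It derives that assumption from summability.

The last stage needs repair, because summability makes $C_{ii}$ bounded but need not make it converge. For example, let $d=l=1$ and $b_t=2^{-t}$, and let $q_s=k_s$ be $0$ for odd $s$ and $1$ for even $s$. Then $C_{ii}<2$ for odd $i$, while $C_{ii}\ge e$ for even $i$. Our proof takes no limit in $i$. Its only estimate on a normalizer is that a sum of nonnegative terms is at least one of them.

**Comparison with later tools.** Eq. 5 can also be assembled from the near–far identity and a far-mass estimate such as Lian's, extended to general $b_t$. That route forms the far average, treats separately the case where the far mass is zero, proves the identity, and then estimates the mass. Our proof needs only the one-token case of that identity, which is a rearrangement of Eq. 3. Neither the far average nor the far mass appears. The proof also bounds the larger quantity $\sum_{t=j}^{i-1}\|\mathbf o_i^{t+1}-\mathbf o_i^t\|$, the whole distance that the output travels as the window opens.

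### Theoretical receptive field

For a summable RPE, write $T_j=\sum_{t\ge j}b_t$ and $B=T_0$. The TRF of Qin et al. is

$$
n_{\mathrm{the}}(\epsilon)=\min\{j\ge1:\ T_j<B\epsilon\}.
$$

Under Eq. 1, Theorem 1 turns this definition into a guarantee on the output:

$$
\delta(i,j)<\frac{2l\kappa B}{b_0}\,\epsilon\qquad\text{whenever } i\ge j\ge n_{\mathrm{the}}(\epsilon). \tag{6}
$$

### Two example RPEs

ALiBi has $b_t=e^{-\alpha t}$ with $\alpha>0$. The Type 1 RPE of Qin et al., indexed from zero, has $b_t=(t+1)^{-2}$. A geometric sum and an integral comparison in Eq. 5 give

$$
\text{ALiBi: }\ \delta(i,j)\le\frac{2l\kappa\,e^{-\alpha j}}{1-e^{-\alpha}},
\qquad\qquad
\text{Type 1: }\ \delta(i,j)\le\frac{2l\kappa}{j}.
$$

## Analytical Validation

**Setting.** We now check that the short proof loses only a constant factor. Let $\Delta(j)$ be the supremum of $\delta(i,j)$ over all $i\ge j$ and all inputs satisfying Eq. 1. Then Eq. 4 says that $\Delta(j)\to0$.

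**Validating the necessity.** Qin et al. test necessity by experiment, and Lian (2026) notes that without summability every fixed window loses its share of the attention mass. The corresponding statement for outputs follows from one input.

**Proposition 2.** *If the RPE is not summable, then $\Delta(j)=2l$ for all $j\ge1$, so Eq. 4 fails. If it is summable, then*

$$
\frac{2l}{B}\,T_j\le\Delta(j)\le\frac{2l\kappa}{b_0}\,T_j. \tag{7}
$$

*Proof.* Set all queries and keys to zero, and fix a vector $\mathbf u$ of norm $l$. Let $\mathbf v_s=\mathbf u$ for $s>i-j$ and $\mathbf v_s=-\mathbf u$ otherwise. Then $\mathbf o_i^j=\mathbf u$ and

$$
\delta(i,j)=2l\,\frac{\sum_{t=j}^{i-1}b_t}{\sum_{t=0}^{i-1}b_t}.
$$

As $i\to\infty$, this tends to $2l$ if the series diverges and to $2lT_j/B$ if it converges. The upper bounds come from $\delta(i,j)\le2l$ and Theorem 1, respectively. ∎

**Validating TRF.** For a summable RPE, Eq. 7 gives $\Delta(j)\ge2l\epsilon$ whenever $1\le j<n_{\mathrm{the}}(\epsilon)$. Together with Eq. 6, this identifies the TRF as the window needed for a given worst-case error, up to a constant factor in that error. The factor depends on $l$, $d$ and the RPE, and it can be large.

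## Conclusion

We proved the series criterion of Qin, Zhong, and Deng under its original assumptions by summing the increments of a running mean. For bounded queries, keys and values, the token at distance $t$ moves the output by at most a constant times $b_t$. When $\sum_t b_t$ converges, the window error is therefore at most a constant times the tail of the series, and this rate is attained in the worst case.

## Supplementary Material

### From attention outputs to perplexity

Qin et al. define length extrapolation by a small relative change in perplexity, and they connect it to the window error through their hypothesis. Here we prove an asymptotic form of that connection. Nothing above depends on it.

Consider a fixed causal model with a finite vocabulary and no absolute positional encoding. Suppose that its next-token log-probabilities are computed from token embeddings by finitely many operations of two kinds:

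- A continuous map between Euclidean spaces, applied identically at each position to quantities already computed there. This covers projections, residual sums, feed-forward layers, layer normalization with a positive stabilizer, and log-softmax.
- A full attention head with a summable RPE.

For a text with $N$ prediction positions, let $ppl_n$ be the perplexity when these positions are cut into consecutive blocks of length $n$ and each block is processed separately. The last block may be shorter.

**Corollary 3.** *For such a model and every $\eta>0$, there is an $m_0$ such that $|ppl_n-ppl_m|/ppl_m<\eta$ for every text and all $n\ge m\ge m_0$.*

*Proof.* Regard each quantity computed at the last position of a string $x$ as a function $f(x)$. Let $\omega_f(p)$ be the supremum of $\|f(x)-f(y)\|$ over strings of length at least $p$ that end in the same $p$ tokens. We show by induction over the operations that $f$ is bounded and $\omega_f(p)\to0$. This is a form of fading memory (Boyd and Chua 1985).

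The claim holds for embeddings. Continuous maps preserve it, since they are bounded and uniformly continuous on closed balls. For an attention head, the induction hypothesis gives Eq. 1 for some $l$, so the output $\mathbf o$ is bounded. Fix $j$. If $x$ and $y$ share their last $p\ge j$ tokens, then

$$
\|\mathbf o(x)-\mathbf o(y)\|\le2\Delta(j)+\|\mathbf o^j(x)-\mathbf o^j(y)\|.
$$

The window output $\mathbf o^j$ is a fixed continuous function of the bounded queries, keys and values at the last $j$ positions. The corresponding prefixes of $x$ and $y$ share at least their last $p-j+1$ tokens, so the final term tends to zero uniformly as $p\to\infty$. Thus $\limsup_p\omega_{\mathbf o}(p)\le2\Delta(j)$. By Theorem 1, $\Delta(j)\to0$, which completes the induction.

Now let $f$ be the vector of log-probabilities, and put $\bar\omega(n)=\frac1n\sum_{p=1}^n\omega_f(p)$. Like $\omega_f$, this is nonincreasing and tends to zero. Compare evaluation in blocks with evaluation on the whole text. The losses agree on the first block. There are at most $N/n$ further blocks, and at the $p$th position of each the losses differ by at most $\omega_f(p)$. Therefore $|\log ppl_n-\log ppl_N|\le\bar\omega(n)$. For $n\ge m$ this gives

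$$
\frac{|ppl_n-ppl_m|}{ppl_m}\le e^{2\bar\omega(m)}-1,
$$

and the right side tends to zero as $m\to\infty$. ∎

The threshold $m_0$ depends on the model's weights. The corollary does not assert that a given training length exceeds it.
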